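# Penalized Least Squares Is Nearly Bayes, Whatever the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares is usually inadmissible, but Chatterjee showed that under a convex constraint no estimator beats it everywhere by more than a universal factor. The known extensions of this theorem require a convex penalty or a Lipschitz estimator, which excludes model selection, rank constraints and neural networks. Here we show that the theorem holds for every penalty that is bounded below. On any closed convex parameter set in the Gaussian sequence model, no estimator improves on penalized least squares everywhere by a factor larger than $64$. Even for convex penalties this improves the best published factor, which is of order $10^3$. The proof constructs a prior from the estimator itself. When the parameter is unrestricted, an isotropic Gaussian prior suffices, and we find the optimal constants for such priors: exactly $2$ for convex penalties and exactly $3.7137\ldots$ for arbitrary ones. Finally, convexity does affect the factor: on $\mathbb R^n$ it is at most $3/2$ for convex penalties, whereas for non-convex penalties it can approach $2$.

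## 1 Introduction

*Penalized least squares* estimates a signal by minimizing the squared distance to the data plus a penalty. Convex penalties give ridge regression, the Lasso and shape-constrained regression. Non-convex penalties give best subset selection, AIC and BIC, low-rank approximation, and regularized empirical risk minimization over any nonlinear model. Such estimators can usually be improved at all parameter values simultaneously, as happens already without a penalty (James and Stein, 1961). We ask how large such a uniform improvement can be.

For least squares over a convex set, Chatterjee (2014) proved that the improvement is limited to a universal factor. Chen, Guntuboyina and Zhang (2017) extended this to convex penalties and placed the worst-case factor between $2$ and about $1.65\cdot10^5$. Kur, Putterman and Rakhlin (2023) reduced the upper bound to order $10^3$, and noted that their argument extends to Lipschitz estimators. All three proofs use concentration of the estimator or its loss. For non-convex penalties this tool is lost, because an arbitrarily small change in the data can move the estimate arbitrarily far.

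We show that the penalty need not be convex, nor the estimator continuous. On every closed convex parameter set, and for every penalty that is bounded below, the factor is at most $64$ (Section 3.1). For separable penalties on bounded boxes the worst-case factor is exactly $2$ (Section 3.2).

For an unrestricted parameter we compare penalized least squares with the posterior mean of a Gaussian prior. An isotropic prior gives the factor $3.7137\ldots$ for every penalty (Section 4.1). For convex penalties an isotropic prior gives $2$, and a general covariance gives $3/2$ (Section 4.2). Rounding to suitable lattices shows that $3.7137\ldots$ is optimal for isotropic priors, and that no prior gives a constant below $2$ for all penalties (Section 4.3).

**Related Work** Gribonval (2011) showed that posterior means under Gaussian noise are penalized least squares estimators, generally for non-convex penalties. Our main theorem is an approximate converse in terms of risk. Two features of its proof come from Chatterjee (2014) and Chen et al. (2017): the prior is built from the law of a random optimizer, and its location is chosen by nearly optimizing a potential. We replace their concentration argument by a coupling based on the transportation inequality of Talagrand (1996). Paying for dependence on the noise with mutual information is familiar from adaptive data analysis (Russo and Zou, 2016). Identities that integrate least squares errors over the noise level appear, for convex sets, in Pathak and Zhivotovskiy (2026). In Section 4.1 we integrate over the prior variance instead.

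## 2 Penalized Least Squares

We observe $Y=\theta+Z$, where $Z\sim\mathcal N(0,I_n)$ and $\theta$ lies in a closed convex set $\Theta\subseteq\mathbb R^n$. A *penalty* is a function $f:\mathbb R^n\to(-\infty,\infty]$ that is bounded below, finite somewhere, and infinite outside $\Theta$. We normalize it so that $\inf f=0$. The estimator is any Borel map
$$
T(y)\in\operatorname*{arg\,min}_x\ \tfrac12\|y-x\|^2+f(x).
$$
We assume that such a map exists, as it does whenever $f$ is lower semicontinuous.

The risk of an estimator $\delta$ is $R(\theta,\delta)=\mathbb E\|\delta(Y)-\theta\|^2$. For a prior $P$ we write $R(P,\delta)=\int R(\theta,\delta)\,dP(\theta)$, and $B(P)=\inf_\delta R(P,\delta)$ for the Bayes risk. We call $T$ *$C$-Bayes for $P$* if $R(P,T)\le C\,B(P)<\infty$. In that case,
$$
\text{for every estimator $\delta$ there is a $\theta\in\Theta$ with } R(\theta,T)\le C\,R(\theta,\delta), \tag{1}
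$$
provided that $P$ is supported on $\Theta$. The *improvement factor* $C(\Theta,f)$ is the infimum of all $C$ satisfying (1). Chen et al. (2017) study its reciprocal.

**Example 1 (Regularized Empirical Risk Minimization)** In fixed-design regression, let $g(w)\in\mathbb R^n$ be the predictions of a model with parameters $w$, and let $\Omega\ge0$ be a regularizer. The fitted values of a global minimizer of $\frac12\|Y-g(w)\|^2+\Omega(w)$ are $T(Y)$ for $f(x)=\inf\{\Omega(w):g(w)=x\}$. For $\Theta$ we may take any closed convex set containing the range of $g$.

The lower bound on $f$ cannot be dropped, even for convex penalties. For $f(x)=\langle c,x\rangle$ on $\mathbb R^n$ we get $T(y)=y-c$, with risk $n+\|c\|^2$ everywhere, whereas $Y$ itself has risk $n$.

Our analysis uses the residual $S(y)=y-T(y)$ and the Moreau envelope $M(y)=\frac12\|S(y)\|^2+f(T(y))$. Using $T(y)$ as a candidate minimizer at $y'$ gives the second of the inequalities
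$$
\tfrac12\|S(y)\|^2\le M(y),\qquad M(y')\le M(y)+\langle S(y),y'-y\rangle+\tfrac12\|y'-y\|^2. \tag{2}
$$
Thus $M$ grows at most quadratically and $S$ at most linearly, which justifies all integrals below. Moreover, $\frac12\|y\|^2-M(y)$ is convex with subgradient $T(y)$, so $\nabla M=S$ almost everywhere.

Let $\bar M(\theta)=\mathbb EM(\theta+Z)$. The following lemma, proved in Appendix A, bounds the change in $\bar M$ under two random moves that stay in $\Theta$.

**Lemma 1 (Two Moves)** *Fix $\theta\in\Theta$ and $\lambda\in(0,1]$. Let $X=T(\theta+Z)-\theta$ and $r=\mathbb E\|X\|^2=R(\theta,T)$. Let $V=\lambda X+Z'$ for an independent $Z'\sim\mathcal N(0,I)$. Denote by $P$ the law of $\theta+\lambda X$ and by $Q$ the law of $\theta+\mathbb E[X\mid V]$. Then $P$ and $Q$ are supported on $\Theta$, and*
$$
\int\bar M\,dP-\bar M(\theta)\le\frac{\lambda^2}{2}\,r, \tag{3}
$$
$$
\int\bar M\,dQ-\bar M(\theta)\le\frac{B(P)}{2\lambda^2}-\Big(\frac12-\lambda\Big)r. \tag{4}
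$$

For $\lambda<1/2$, inequality (4) leaves two possibilities. Either a shrunken copy of the error of $T$ is hard to estimate, or one can move within $\Theta$ and lower $\bar M$ by a constant fraction of the risk.

## 3 Convex Parameter Sets

### 3.1 Arbitrary Penalties

At a minimizer of $\bar M$ the second possibility is excluded, so $B(P)$ is at least a constant times $r$. This is not yet enough, because a discontinuous estimator may have much larger risk under $P$ than at $\theta$. We therefore subtract a multiple of the risk from the potential.

**Theorem 2 (Penalized Least Squares as Nearly Bayes)** *Let $\Theta\subseteq\mathbb R^n$ be closed and convex, and let $f$ be any penalty. For every $C>64$ there is a prior on $\Theta$ for which $T$ is $C$-Bayes. In particular, $C(\Theta,f)\le64$.*

**Proof** Define $\Psi(\theta)=\bar M(\theta)-R(\theta,T)/16$. Since $T(Y)-\theta=Z-S(Y)$, (2) gives $R(\theta,T)\le2n+4\bar M(\theta)$, and hence
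$$
\Psi\ge\tfrac34\bar M-\tfrac n8\ge-\tfrac n8. \tag{5}
$$
So for any $\varepsilon>0$ we can choose $\theta\in\Theta$ with $\Psi(\theta)\le\inf_\Theta\Psi+\varepsilon$. Put $r=R(\theta,T)$. For any distribution $P'$ on $\Theta$ with finite second moment, the inequality $\int\Psi\,dP'\ge\Psi(\theta)-\varepsilon$ reads
$$
R(P',T)\le r+16\Big(\int\bar M\,dP'-\bar M(\theta)\Big)+16\varepsilon .
$$
We apply this to both distributions of Lemma 1, with $\lambda=1/4$:
$$
R(P,T)\le\tfrac32r+16\varepsilon,\qquad 0\le R(Q,T)\le128\,B(P)-3r+16\varepsilon. \tag{6}
$$
Together these give $R(P,T)\le64\,B(P)+24\varepsilon$.

Now let $\varepsilon\to0$ along a sequence. If $r$ stays bounded away from zero along a subsequence, then so does $B(P)$ by (6), and the theorem follows. Otherwise $r\to0$, while $\bar M(\theta)$ stays bounded by (5). Appendix B shows that $T$ is then $5$-Bayes for a prior on at most two points. ∎

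Taking $f$ to be zero on a closed set $K$ and infinite elsewhere, we find that least squares over $K$ cannot be beaten by more than a factor $64$ throughout the closed convex hull of $K$.

### 3.2 Separable Penalties

For coordinatewise rules such as hard thresholding, the worst case can be computed exactly.

**Proposition 3 (Separable Penalties)** *Let $\Theta$ be a product of compact intervals and $f(x)=\sum_if_i(x_i)$. Then $T$ is $2$-Bayes for a prior on $\Theta$. The supremum of $C(\Theta,f)$ over such problems is $2$.*

**Proof** Both risks add over coordinates under a product prior, so assume $n=1$. The Markov chain $\theta\mapsto T(\theta+Z)$ is Feller on a compact interval, so it has a stationary law $P$. Let $\theta\sim P$, and let $b$ be the posterior mean.

The function $T$ is nondecreasing because it is a subgradient of a convex function. So is $b$, because $b'$ is the posterior variance. Since $T(Y)$ and $\theta$ have the same law, the rearrangement inequality gives $\mathbb E[b(Y)T(Y)]\ge\mathbb E[b(Y)\theta]$. Therefore
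$$
R(P,T)=2\mathbb E\theta^2-2\mathbb E[b(Y)T(Y)]\le2\mathbb E\theta^2-2\mathbb E[b(Y)\theta]=2B(P).
$$
Conversely, take $\Theta=[-h,h]$ and least squares over $\{-h,h\}$. Then $|\mathbb ET(Y)|\le h|\theta|$, so $R(\theta,T)\ge h^2+\theta^2-2h\theta^2$. The estimator $0$ has risk $\theta^2$, so $C(\Theta,f)\ge2(1-h)$. Let $h\to0$. ∎

## 4 Gaussian Priors

In this section $\Theta=\mathbb R^n$, although $f$ may still take the value $\infty$. Some finite factor is then easy to obtain, because the prior may spread in all directions, and our interest is in the constants.

For $P=\mathcal N(\mu,\Sigma)$ the posterior mean is the ridge estimator $b(y)=\mu+A(y-\mu)$, where $A=\Sigma(I+\Sigma)^{-1}$. We have
$$
B(P)=\operatorname{Tr}A,\qquad R(P,T)=B(P)+\mathbb E\|T(Y)-b(Y)\|^2. \tag{7}
$$
We abbreviate $P_{\mu,s}=\mathcal N(\mu,sI)$ and $a(s)=s/(1+s)$, so that $B(P_{\mu,s})=n\,a(s)$.

### 4.1 Arbitrary Penalties

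Let $\xi$ be exponentially distributed with mean $2$, and define
$$
C_0=\frac{2}{\mathbb E\,a(\xi)}=4\left(\int_0^\infty\frac{s}{1+s}\,e^{-s/2}\,ds\right)^{-1}=3.7137\ldots
$$

**Theorem 4 (Isotropic Priors)** *For every penalty and every $C>C_0$, the estimator $T$ is $C$-Bayes for some $P_{\mu,s}$ with $s>0$. In particular, $C(\mathbb R^n,f)\le C_0$.*

**Proof** Fix $\mu$ and let $g(s)=\mathbb EM(\mu+\sqrt{1+s}\,G)$, where $G\sim\mathcal N(0,I)$. Under $P_{\mu,s}$ we have $\mathbb E[Z\mid Y]=(Y-\mu)/(1+s)$, so $g'(s)=\frac12\mathbb E\langle Z,S(Y)\rangle$. By (2),
$$
R(P_{\mu,s},T)=n-2\mathbb E\langle Z,S(Y)\rangle+\mathbb E\|S(Y)\|^2\le n-4g'(s)+2g(s). \tag{8}
$$
Integration by parts gives $2\mathbb Eg'(\xi)=\mathbb Eg(\xi)-g(0)$. Using $\mu$ as a candidate minimizer gives $g(0)\le f(\mu)+n/2$. Hence
$$
\mathbb E\,R(P_{\mu,\xi},T)\le2n+2f(\mu),\qquad\text{whereas}\qquad\mathbb E\,B(P_{\mu,\xi})=2n/C_0 .
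$$
Choose $\mu$ with $f(\mu)\le n(C/C_0-1)$. Then $R(P_{\mu,s},T)-C\,B(P_{\mu,s})$ has nonpositive mean over $s=\xi$, so it is nonpositive for some $s>0$. ∎

### 4.2 Convex Penalties

For convex $f$, the map $T$ is Lipschitz, and its Jacobian $J$ is almost everywhere symmetric with $0\preceq J\preceq I$ (Moreau, 1965). We may then look for a prior under which $T$ and $b$ have the same mean and the same average Jacobian. The error term in (7) then contains only Hermite components of degree at least two.

These matching equations are those of Gaussian variational inference for the density proportional to $e^{-M}$ (Opper and Archambeau, 2009). Katsevich and Rigollet (2024) exploit the resulting cancellation in that setting. We solve a perturbed version of the equations by Brouwer's theorem, which Kur et al. (2023) used to find a point of small bias. This leads to the following result, proved in Appendix C.

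**Theorem 5 (Convex Penalties)** *Let $f$ be a convex penalty.*

*(a) For every $C>3/2$, the estimator $T$ is $C$-Bayes for some Gaussian prior. In particular, $C(\mathbb R^n,f)\le3/2$.*

*(b) For every $C>2$, it is $C$-Bayes for some isotropic Gaussian prior. The constant $2$ cannot be lowered.*

Chen et al. (2017) showed that constrained convex problems can have improvement factors approaching $2$. By part (a), this requires restricting the parameter.

### 4.3 Lattices

The bound (8) discards only the term $f(T(Y))$, which vanishes for least squares over a set. To make the whole argument tight, we use lattices that are decodable up to the capacity of Poltyrev (1994) and look uniform under any larger noise. The next lemma is proved in Appendix D.

**Lemma 6 (Lattices with a Threshold)** *For $t\ge0$, $\varepsilon>0$ and all sufficiently large $d$, there is a lattice $\Lambda\subset\mathbb R^d$ whose nearest-point map $T$ satisfies*
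$$
\tfrac1dR(P_{\mu,s},T)\ge\min\{s,t\}+2\cdot\mathbf 1\{t\le s\}-\varepsilon\qquad\text{for all }\mu\in\mathbb R^d,\ s\ge0 .
$$

**Theorem 7 (Lower Bounds)** *(a) For every $C<2$ there are $n$ and a penalty with $C(\mathbb R^n,f)\ge C$.*

*(b) For every $C<C_0$ there are $n$ and a penalty for which $T$ is not $C$-Bayes for any isotropic Gaussian prior.*

**Proof** For (a), take $t=s=0$ in Lemma 6. Then $T$ has risk at least $(2-\varepsilon)d$ everywhere, and the estimator $Y$ has risk $d$.

For (b), let $u(s)=C_0\,\mathbb Ea(s+\xi)-2$, so that $u(0)=0$. Integration by parts gives
$$
u(s)+2-2u'(s)=C_0\,a(s),
$$
and in particular $u'(0)=1$. Since $u'(s)=C_0\,\mathbb Ea'(s+\xi)$ decreases to zero, there is a random variable $t\ge0$ with $\Pr(t>s)=u'(s)$. It satisfies
$$
\mathbb E\big[\min\{s,t\}+2\cdot\mathbf 1\{t\le s\}\big]=u(s)+2-2u'(s)=C_0\,a(s).
$$
The bracket is nondecreasing in $s$, and its mean is continuous and bounded on $[0,\infty]$. The law of large numbers therefore holds uniformly in $s$. So we can fix $t_1,\dots,t_k$ for which the average of the brackets is at least $C_0a(s)-\varepsilon$ for all $s$.

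Let $\Lambda_1,\dots,\Lambda_k\subset\mathbb R^d$ be the corresponding lattices from Lemma 6. Let $T$ be least squares over $\Lambda_1\times\dots\times\Lambda_k\times\mathbb R^\ell$, where $\ell=\lceil2\varepsilon kd\rceil$. Risks add over the factors, and the last factor contributes $\ell>0$. For large $d$ and all $\mu$ and $s$,
$$
R(P_{\mu,s},T)\ge kd\,(C_0a(s)-2\varepsilon)+\ell\ge kd\,C_0\,a(s)\ge\frac{C_0}{1+3\varepsilon}\,B(P_{\mu,s}).
$$
Taking $\varepsilon$ small proves the claim. ∎

## 5 Discussion

Theorem 2 shows that admissibility up to a universal constant requires neither convexity of the penalty nor stability of the estimator. Its proof uses the estimator only through its optimality for the penalized objective. It therefore concerns global minimizers, and makes no claim about the output of local search.

For isotropic Gaussian priors our constants are exact. For unrestricted priors we have not determined the worst improvement factor. It lies between $2$ and $64$ over all convex parameter sets, and between $2$ and $C_0$ on $\mathbb R^n$. We also leave open the question of Chen et al. (2017) about its exact value for convex penalties on convex sets.

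## Appendix A. Proof of Lemma 1 from Section 2

Both $\theta$ and $\theta+X$ lie in the closed convex set $\Theta$. Hence so do $\theta+\lambda X$ and $\theta+\hat X$, where $\hat X=\mathbb E[X\mid V]$.

For (3), apply (2) with $y=\theta+Z'$ and $y'=y+\lambda X$. Since $Z'$ is independent of $X$ and $\mathbb ES(\theta+Z')=-\mathbb EX$,
$$
\int\bar M\,dP-\bar M(\theta)\le-\lambda\|\mathbb EX\|^2+\tfrac12\lambda^2r\le\tfrac12\lambda^2r .
$$

For (4) we use the inequality of Talagrand (1996): every distribution $\nu$ on $\mathbb R^n$ satisfies
$$
W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I)),
$$
where $W_2^2$ is the smallest mean squared distance over all couplings. Let $\nu_v$ be the law of $Z$ given $V=v$. The average of $\mathrm{KL}(\nu_V\|\mathcal N(0,I))$ is the mutual information
$$
I(Z;V)=\mathbb E\,\mathrm{KL}\big(\mathcal N(\lambda X,I)\,\|\,\mathrm{law}(V)\big)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\lambda X,I)\,\|\,\mathcal N(0,I)\big)=\tfrac12\lambda^2r .
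$$
Optimal couplings can be chosen measurably in $v$ (Villani, 2009, Corollary 5.22). On an extended probability space we thus obtain a vector $G$ that is standard Gaussian conditionally on $V$, and therefore independent of $V$, with
$$
\mathbb E\|Z-G\|^2\le\lambda^2r .
$$

The point $\theta+X$ is optimal for the data $\theta+Z$, so
$$
\bar M(\theta)=\mathbb Ef(\theta+X)+\tfrac n2-\mathbb E\langle Z,X\rangle+\tfrac r2 .
$$
The same point is a candidate for the data $\theta+\hat X+G$. Since $G$ is independent of $\hat X$,
$$
\begin{aligned}
\int\bar M\,dQ=\mathbb EM(\theta+\hat X+G)&\le\mathbb Ef(\theta+X)+\tfrac12\mathbb E\|G+\hat X-X\|^2\\
&=\mathbb Ef(\theta+X)+\tfrac n2-\mathbb E\langle G,X\rangle+\tfrac12\mathbb E\|X-\hat X\|^2 .
\end{aligned}
$$
Under the prior $P$ the parameter is $\theta+\lambda X$ and the observation is $\theta+V$, so $B(P)=\lambda^2\mathbb E\|X-\hat X\|^2$. Subtracting the two displays gives
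$$
\int\bar M\,dQ-\bar M(\theta)\le\frac{B(P)}{2\lambda^2}+\mathbb E\langle Z-G,X\rangle-\frac r2 .
$$
By Cauchy–Schwarz the middle term is at most $\lambda r$, which proves (4). ∎

## Appendix B. The Remaining Case of Theorem 2

Suppose that $\theta_k\in\Theta$ satisfy $r_k=R(\theta_k,T)\to0$ and $\sup_k\bar M(\theta_k)<\infty$. If $\Theta$ is a single point, all risks of $T$ vanish and there is nothing to prove. Otherwise, by convexity, there are a fixed $h\in(0,1]$ and unit vectors $e_k$ with $\theta_k+he_k\in\Theta$. Let $P_k$ be uniform on $\{\theta_k,\theta_k+he_k\}$.

Any estimate has squared distances to these two points that sum to at least $h^2/2$. By Pinsker's inequality, the two laws of $Y$ have total variation distance at most $1/2$. Hence $B(P_k)\ge h^2/8$.

Next, using $T(\theta_k+z')$ as a candidate at $\theta_k+z$ gives
$$
M(\theta_k+z)\le2M(\theta_k+z')+\|z-z'\|^2 .
$$
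Average this over $z'\sim\mathcal N(0,I)$. By (2), the error $X_k=T(\theta_k+Z)-\theta_k$ then satisfies
$$
\|X_k\|^2\le2\|Z\|^2+4M(\theta_k+Z)\le6\|Z\|^2+8\bar M(\theta_k)+4n .
$$
With the likelihood ratio $L_k=\exp(h\langle e_k,Z\rangle-h^2/2)$, it follows that
$$
\mathbb E\|T(\theta_k+he_k+Z)-\theta_k\|^2=\mathbb E\big[\|X_k\|^2L_k\big]\le\sqrt{r_k\,\mathbb E\big[\|X_k\|^2L_k^2\big]}\to0 .
$$
Thus $R(P_k,T)\to h^2/2$, and $R(P_k,T)\le5B(P_k)$ for large $k$. ∎

## Appendix C. Proof of Theorem 5

**Part (a).** Fix $\gamma,\eta\in(0,1/2)$. For $\mu\in\mathbb R^n$ and symmetric $A$ with $\gamma I\preceq A\preceq(1-\gamma)I$, put $\Gamma=(I-A)^{-1}$ and $P=\mathcal N(\mu,\Gamma-I)$. Under this prior, $Y=\mu+\Gamma^{1/2}G$ with $G\sim\mathcal N(0,I)$, and $B(P)=\operatorname{Tr}A\ge\gamma n$. Consider the continuous map
$$
(\mu,A)\mapsto\big((1-\eta)\mathbb ET(Y),\ (1-2\gamma)\bar J+\gamma I\big),\qquad\bar J=\mathbb EJ(Y).
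$$
Since $T$ is $1$-Lipschitz, $\|\mathbb ET(Y)\|\le\|\mu\|+c$ with $c=\|T(0)\|+\sqrt{n/\gamma}$. The map therefore preserves the compact convex set of pairs with $\|\mu\|\le c/\eta$. By Brouwer's theorem it has a fixed point, which we use from now on.

At the fixed point, $\mathbb ES(Y)=\mu-\mathbb ET(Y)=-\frac{\eta}{1-\eta}\mu$. As $M$ is convex and nonnegative,
$$
\mathbb EM(\Gamma^{1/2}G)\ge\mathbb EM(Y)-\langle\mathbb ES(Y),\mu\rangle\ge\tfrac{\eta}{1-\eta}\|\mu\|^2 .
$$
The left side is bounded independently of $\eta$. Hence $\|\mathbb ET(Y)-\mu\|^2=O(\eta)$ for fixed $\gamma$.

Now decompose
$$
T(Y)-b(Y)=\big(\mathbb ET(Y)-\mu\big)+(\bar J-A)\Gamma^{1/2}G+F(G).
$$
The function $F$ has mean zero, and so does its Jacobian $(J-\bar J)\Gamma^{1/2}$. Its Hermite expansion thus starts at degree two. Consequently the three terms are orthogonal in $L^2$, and
$$
\mathbb E\|F\|^2\le\tfrac12\mathbb E\|\nabla F\|_{\mathrm F}^2=\tfrac12\operatorname{Tr}\big((\mathbb EJ^2-\bar J^2)\Gamma\big)\le\tfrac12\operatorname{Tr}\big((\bar J-\bar J^2)\Gamma\big),
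$$
where we used $J^2\preceq J$.

The matrices $\bar J$, $A$ and $\Gamma$ commute. An eigenvalue $j$ of $\bar J$ corresponds to the eigenvalue $\alpha=(1-2\gamma)j+\gamma$ of $A$. We have $|j-\alpha|\le\gamma$ and $\alpha(1-\alpha)\ge\gamma(1-\gamma)$, as well as $\alpha\ge(1-\gamma)j$ and $1-\alpha\ge(1-\gamma)(1-j)$. These give
$$
\frac{(j-\alpha)^2}{1-\alpha}\le\frac{\gamma\alpha}{1-\gamma},\qquad\frac{j(1-j)}{1-\alpha}\le\frac{\alpha}{(1-\gamma)^2}. \tag{9}
$$
Summing over the eigenvalues and using (7),
$$
R(P,T)\le\Big(1+\frac{\gamma}{1-\gamma}+\frac1{2(1-\gamma)^2}\Big)B(P)+O(\eta).
$$
Since $B(P)\ge\gamma n$, choosing first $\gamma$ and then $\eta$ small proves (a).

**Part (b).** Repeat the fixed point argument with $A=\alpha I$, replacing $\bar J$ in the map by $jI$, where $j=\operatorname{Tr}\bar J/n$. The Gaussian Poincaré inequality and $J^2\preceq J$ give
$$
\mathbb E\|T(Y)-b(Y)\|^2\le O(\eta)+\frac{\mathbb E\|J-\alpha I\|_{\mathrm F}^2}{1-\alpha}\le O(\eta)+n\,\frac{j(1-j)+(j-\alpha)^2}{1-\alpha}.
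$$
By (7) and (9), the ratio $R(P,T)/B(P)$ can therefore be made smaller than any $C>2$.

For sharpness, let $T$ be the projection of $\mathbb R^2$ onto a line. Then $R(P_{\mu,s},T)\ge1+s\ge4a(s)=2B(P_{\mu,s})$ for all $\mu$ and $s$. ∎

## Appendix D. Proof of Lemma 6

We may assume $\varepsilon<1/4$, and we prove the lemma with $5\varepsilon$ in place of $\varepsilon$. Set
$$
\sigma^2=1+t-2\varepsilon,\qquad\tau_0=\sigma^2+\varepsilon,\qquad v=(2\pi e\sigma^2)^{d/2}.
$$
All asymptotics refer to $d\to\infty$.

**Choosing the lattice.** By the mean value theorem of Siegel (1945), there is a random lattice $\Lambda$ of covolume $v$ such that $\mathbb E\sum_{x\in\Lambda\setminus\{0\}}H(x)=v^{-1}\int H$ for every integrable $H\ge0$. We combine it with a truncated second moment argument, as in Debris-Alazard et al. (2023).

For $\tau>0$, let $q$ be the density of $\mathcal N(0,\tau I)$ restricted to $\{\|y\|^2\ge(1-d^{-1/4})d\tau\}$. Then
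$$
p:=\int q\to1,\qquad\int q^2\le\sup q\le e^{o(d)}(2\pi e\tau)^{-d/2}.
$$
Let $q_\Lambda(y)=\sum_{x\in\Lambda}q(y+x)$. Unfolding the integral gives
$$
D_\tau:=\int_{\mathbb R^d/\Lambda}\Big(q_\Lambda-\frac pv\Big)^2=\sum_{x\in\Lambda}\int q(y)q(y+x)\,dy-\frac{p^2}{v},
$$
so $\mathbb ED_\tau=\int q^2$ by Siegel's theorem.

Let $\mathcal T=\{\varepsilon,2\varepsilon,\dots,\lceil\sigma^2/\varepsilon\rceil\varepsilon\}\cup\{\tau_0\}$. This set is finite, so by Markov's inequality we can fix a lattice with $D_\tau\le e^{o(d)}(2\pi e\tau)^{-d/2}$ for all $\tau\in\mathcal T$. Write $G_\tau\sim\mathcal N(0,\tau I)$. By Cauchy–Schwarz, for $\tau\in\mathcal T$,
$$
\Big|\Pr\big((\mu+G_\tau)\bmod\Lambda\in E\big)-\frac{\operatorname{vol}E}{v}\Big|\le o(1)+e^{o(d)}\left(\frac{\operatorname{vol}E}{(2\pi e\tau)^{d/2}}\right)^{1/2}, \tag{10}
$$
uniformly over $\mu\in\mathbb R^d$ and measurable $E\subseteq\mathbb R^d/\Lambda$.

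**The size of the residual.** Here $\|S(y)\|$ is the distance from $y$ to $\Lambda$. A ball of radius $\sqrt{d\rho}$ has volume at most $(2\pi e\rho)^{d/2}$. So for $\tau\in\mathcal T$ and fixed $\rho<\min\{\tau,\sigma^2\}$, (10) gives $\Pr(\|S(\mu+G_\tau)\|^2\le d\rho)\to0$ uniformly in $\mu$.

A general variance $\tau$ can be rounded down to $\mathcal T\cup\{0\}$ by conditioning on the excess noise and absorbing it into $\mu$. For large $d$ we conclude that
$$
\mathbb E\|S(\mu+G_\tau)\|^2\ge d\big(\min\{\tau,\sigma^2\}-2\varepsilon\big)\qquad\text{for all }\mu\text{ and }\tau\ge0. \tag{11}
$$

**The mean of the residual.** Since $\tau_0>\sigma^2$, (10) shows that $(\mu+G_{\tau_0})\bmod\Lambda$ is within $o(1)$ of uniform in total variation, uniformly in $\mu$.

Put $L=2\sqrt{d\tau_0}$. The event $\|G_{\tau_0}\|\le L$ has probability at least $3/4$. Comparing with $\mu=0$, the event $\|S(\mu+G_{\tau_0})\|\le L$ therefore has probability at least $3/4-o(1)$ for every $\mu$. The two events intersect, so $\|S(\mu)\|\le2L$ for all $\mu$.

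Under the uniform distribution $S$ has mean zero, because the Voronoi cell is symmetric. Hence
$$
\sup_\mu\|\mathbb ES(\mu+G_{\tau_0})\|=o(\sqrt d). \tag{12}
$$

**The case $s<t$.** Under $P_{\mu,s}$ the posterior mean $b(Y)$ has law $\mathcal N(\mu,s\,a(s)I)$, and $s\,a(s)\le\sigma^2$. Since $T(Y)\in\Lambda$, (7) and (11) give
$$
R(P_{\mu,s},T)\ge d\,a(s)+\mathbb E\|S(b(Y))\|^2\ge d\big(a(s)+s\,a(s)-2\varepsilon\big)=d(s-2\varepsilon).
$$

**The case $s\ge t$.** Now $\tau_1=1+s-\tau_0\ge\varepsilon$, and $Y$ has the law of $\mu+G_{\tau_0}+G_{\tau_1}$ with independent summands. Both $Z$ and $G_{\tau_1}/\tau_1$ have conditional mean $(Y-\mu)/(1+s)$ given $Y$. Conditioning on $G_{\tau_1}$ and applying (12) gives, uniformly in $\mu$ and $s$,
$$
\mathbb E\langle Z,S(Y)\rangle=\frac1{\tau_1}\mathbb E\langle G_{\tau_1},S(Y)\rangle\le\sqrt{d/\varepsilon}\cdot o(\sqrt d)=o(d).
$$
The equality in (8), together with (11), then yields for large $d$
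$$
R(P_{\mu,s},T)\ge d(1+\sigma^2-3\varepsilon)=d(2+t-5\varepsilon).\qquad∎
$$
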